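\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage{enumerate}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newtheorem{algo}{Algorithm}

\newcommand{\F}{\mathcal{F}}
\newcommand{\alg}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Rh}{\widehat{R}}
\newcommand{\Xh}{\widehat{X}}
\newcommand{\fh}{\widehat{f}}
\newcommand{\ih}{{\widehat{\imath}}}
\newcommand{\gb}{\overline{\gamma}}

\begin{document}

\begin{center}
{\LARGE\bf A short proof of the oracle inequality for\\[4pt]
model selection under a computational budget}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Agarwal, Bartlett and Duchi showed that one can compete with every class in
a nested hierarchy while training a number of classes that is only
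logarithmic in the computational budget. We give a short proof of their main
theorem, for the same algorithm and with the same constants. The proof fixes
one competitor before the data are drawn, by rounding the penalty of the best
class, and then applies one union bound. Fixing the competitor first also
shortens their analysis of fast rates, where it removes a logarithmic factor
for a slight variant of their procedure.
\end{abstract}

\section{Introduction}

A learner observes independent samples $z_1,z_2,\ldots$ from an unknown
distribution and wants a function $f$ of small risk $R(f)=\E[\ell(z,f)]$,
where $\ell$ is a given loss. It can evaluate the empirical risk
$\frac1n\sum_{u=1}^n\ell(z_u,f)$, and it searches in classes
$\F_1\subseteq\F_2\subseteq\cdots$. Moving up this hierarchy lowers the best
available risk $R_i^*=\inf_{f\in\F_i}R(f)$ but makes estimation harder.
Complexity regularization, which goes back to Mallows~\cite{Mallows},
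Akaike~\cite{Akaike} and Vapnik and Chervonenkis~\cite{VC}, balances these
effects by adding a penalty $\gamma_i(n)$ to the empirical risk in class $i$.
The resulting oracle inequalities bound the risk of the selected function by
roughly $\min_i\{R_i^*+\gamma_i(n)\}$; see~\cite{BBL,Massart}.

Such procedures fit every class. Agarwal, Duchi, Bartlett and
Levrard~\cite{ADBL} asked what can be done when the total computation is
limited to a budget $T$. The work closest to ours is the later paper of
Agarwal, Bartlett and Duchi~\cite{ABD}. Their algorithm divides the budget
among $s=O(\log T)$ classes, chosen by placing a geometric grid on the
penalties. Their main theorem~\cite[Theorem~1]{ABD} is an oracle inequality
for this algorithm over the entire hierarchy, which may be infinite.

The proof in~\cite{ABD}, the simplest that we know of, combines four
auxiliary results. Lemma~1 there shows by contradiction that the grid covers
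an initial segment of the hierarchy. Lemma~6 describes how the best class
moves when the penalty is rescaled, and Lemma~2 uses this to discard the
classes beyond the grid. Proposition~1 is an oracle inequality over the grid,
obtained from two union bounds.

We prove the theorem directly, without auxiliary lemmas. The best class does
not depend on the data, so we start from it. Comparing it with $\F_1$ bounds
its penalty, and rounding that one number up to the grid yields a trained
class and a fixed function in it whose penalized risk meets the target. It
remains to compare the output with this function, which takes one chain of
inequalities. The algorithm, the geometric grid and the use of $\F_1$ to limit
its length are taken from~\cite{ABD}. The final chain, including the device
of comparing with a fixed function, is the classical argument for penalized
risk minimization~\cite{BBL,Massart}. Our contribution is to arrange these
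ingredients so that nothing else is needed.

Section~\ref{sec:nested} states and proves the main theorem; the whole proof
is in Section~\ref{sec:proof}. Section~\ref{sec:fast}, which is not needed for
that proof, applies the same approach to fast rates.
Appendix~\ref{app:conventions} shows that two conventions left implicit
in~\cite{ABD} are necessary for the theorem.

\section{Selection from a nested hierarchy}
\label{sec:nested}

We recall the setting and the algorithm of~\cite{ABD}, and then state and
prove the oracle inequality.

\subsection{Assumptions}

Given a class index $i$ and a budget $t$, a training algorithm $\alg$ spends
$t$ units of computation on $n_i(t)\in\{1,2,\ldots\}$ samples and returns a
function $\alg(i,t)\in\F_i$. We write $\Rh_{i,t}$ for the empirical risk on
those samples. Each class has a deterministic penalty function
$\gamma_i(\cdot)\ge0$.

\begin{assumption}\label{a:nested}
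The classes are nested: $\F_1\subseteq\F_2\subseteq\cdots$.
\end{assumption}

\begin{assumption}\label{a:budget}
For every budget $t$ the following hold.
\begin{enumerate}[(a)]
\item As $i$ grows, $n_i(t)$ is nonincreasing and $\gamma_i(n_i(t))$ is
  nondecreasing.
\item For every $i$ and $g\in\F_i$, we have
  $\Rh_{i,t}(\alg(i,t))\le\Rh_{i,t}(g)+\gamma_i(n_i(t))$.
\item If the hierarchy is infinite, then $\gamma_i(n)\to\infty$ as
  $i\to\infty$ for each fixed $n$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{a:conc}
There are $\kappa_1,\kappa_2>0$ such that for all $i$, $t$ and $\epsilon>0$,
and every fixed $g\in\F_i$,
\begin{align*}
\Prob\Big(\big|\Rh_{i,t}(\alg(i,t))-R(\alg(i,t))\big|
  >\gamma_i(n_i(t))+\kappa_2\epsilon\Big)&\le\kappa_1e^{-4n_i(t)\epsilon^2},\\
\Prob\Big(\big|\Rh_{i,t}(g)-R(g)\big|>\kappa_2\epsilon\Big)
  &\le\kappa_1e^{-4n_i(t)\epsilon^2}.
\end{align*}
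\end{assumption}

\begin{assumption}\label{a:first}
We have $R_1^*\le B$ for a known $B<\infty$, and $\gamma_1(n)\ge1/n$ for all
$n$.
\end{assumption}

These are the assumptions of~\cite{ABD}, except that the monotonicity in
Assumption~\ref{a:budget}(a) need not be strict. We also keep two conventions
of that paper: risks are nonnegative, and $n_1(t)$ is nondecreasing in $t$.
They are used there without comment, in the proof of Lemma~2 and at the start
of Section~2.5 respectively. The theorem is false without either of them
(Appendix~\ref{app:conventions}).

\subsection{The budgeted selection algorithm}

Fix a total budget $T$ and a confidence parameter $m>0$, and set
\[
s=\big\lceil\log_2(1+Bn_1(T))\big\rceil+2 .
\]
Each trained class receives the budget $T/s$, so we abbreviate
\[
N_i=n_i(T/s),\qquad \gamma_i=\gamma_i(N_i),\qquad
\fh_i=\alg(i,T/s),\qquad \Rh_i=\Rh_{i,T/s}.
\]
Define also
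\[
\delta_i=\frac{\kappa_2}{2}\cdot\frac{\sqrt m+\sqrt{\log s}}{\sqrt{N_i}},
\qquad
\gb_i=2\gamma_i+\kappa_2\sqrt{\frac{2(m+\log s)}{N_i}} .
\]

\begin{algo}[{\cite[Algorithm~1]{ABD}}]\label{alg:slow}
For $k=0,\ldots,s-1$, let $j_k$ be the largest $j$ with $\gb_j\le2^k\gb_1$,
and put $S=\{j_0,\ldots,j_{s-1}\}$. Compute $\fh_a$ for each $a\in S$, and
output $f=\fh_\ih$, where
\[
\ih\in\operatorname*{argmin}_{a\in S}
\big\{\Rh_a(\fh_a)+\gamma_a+\delta_a\big\}.
\]
\end{algo}

The sequence $\gb_i$ is nondecreasing by Assumption~\ref{a:budget}(a). In an
infinite hierarchy the integers $N_i$ are eventually constant, so
$\gb_i\to\infty$ by Assumption~\ref{a:budget}(c). Hence the indices $j_k$
exist, and the minimum in the next theorem is attained.

\subsection{Main result and some remarks}

\begin{theorem}[Agarwal, Bartlett and Duchi]\label{thm:main}
Under Assumptions~\ref{a:nested}--\ref{a:first}, with probability at least
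$1-2\kappa_1e^{-m}$ the output of Algorithm~\ref{alg:slow} satisfies
\begin{equation}\label{eq:main}
R(f)\le\min_{i\ge1}\bigg\{R_i^*+4\gamma_i
  +\kappa_2\sqrt{\frac{8(m+\log s)}{N_i}}\bigg\}
=\min_{i\ge1}\big\{R_i^*+2\gb_i\big\}.
\end{equation}
Moreover, $s=O(\log T)$ whenever $n_1(T)=O(T)$.
\end{theorem}

\paragraph{Remarks:}
\begin{enumerate}[(a)]
\item The proof gives the slightly smaller failure probability
  $(1+1/s)\kappa_1e^{-m}$. It does not require the infima $R_i^*$ to be
  attained, or the samples of different classes to be independent.
\item The analysis in~\cite{ABD} also allows a grid of ratio $1+\lambda$, for
  any $\lambda>0$. So does ours. If $(1+\lambda)^{s-1}\ge1+B/\gb_1$, then
  replacing $2$ by $1+\lambda$ in the first paragraph of the proof gives the
  bound $\min_i\{R_i^*+(1+\lambda)\gb_i\}$.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

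Let $i$ minimize $R_i^*+2\gb_i$. Comparison with class $1$ gives
$2\gb_i\le B+2\gb_1$. Since $\gb_1\ge1/N_1\ge1/n_1(T)$, it follows that
\begin{equation}\label{eq:range}
\gb_1\le\gb_i\le\gb_1+B\le(1+Bn_1(T))\,\gb_1\le2^{s-1}\gb_1 .
\end{equation}
Thus $\gb_i\le2^k\gb_1<2\gb_i$ for some $k\in\{0,\ldots,s-1\}$. By its
definition, the index $j=j_k\in S$ satisfies $j\ge i$ and $\gb_j<2\gb_i$. As
the last inequality is strict, we can fix a nonrandom $g\in\F_i\subseteq\F_j$
with
\begin{equation}\label{eq:competitor}
R(g)+\gb_j\le R_i^*+2\gb_i .
\end{equation}

Now apply Assumption~\ref{a:conc} to each class $a\in S$ with
$\epsilon=\delta_a/\kappa_2$, for which $4N_a\epsilon^2\ge m+\log s$. Each of
the at most $s+1$ inequalities
\begin{equation}\label{eq:good}
R(\fh_a)\le\Rh_a(\fh_a)+\gamma_a+\delta_a\quad(a\in S),
\qquad\qquad \Rh_j(g)\le R(g)+\delta_j
\end{equation}
fails with probability at most $\kappa_1e^{-m}/s$. So they all hold with
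probability at least $1-(1+1/s)\kappa_1e^{-m}$, and in that case
\begin{align*}
R(f)&\le\Rh_\ih(\fh_\ih)+\gamma_\ih+\delta_\ih
  &&\text{by \eqref{eq:good}}\\
&\le\Rh_j(\fh_j)+\gamma_j+\delta_j
  &&\text{by the choice of $\ih$}\\
&\le\Rh_j(g)+2\gamma_j+\delta_j
  &&\text{by Assumption~\ref{a:budget}(b)}\\
&\le R(g)+2\gamma_j+2\delta_j
  &&\text{by \eqref{eq:good}}\\
&\le R(g)+\gb_j
  &&\text{since $\sqrt x+\sqrt y\le\sqrt{2(x+y)}$.}
\end{align*}
With~\eqref{eq:competitor}, this proves~\eqref{eq:main}. The claim about $s$
is immediate from its definition. \qed

\section{Fast rates}
\label{sec:fast}

Under stronger concentration, selection among nested classes can achieve
rates of order $1/n$~\cite{Bartlett,Koltchinskii}. The budgeted version of
this fact~\cite[Theorem~2]{ABD} selects a class by pairwise tests. Its proof
uses three lemmas and an induction along the grid, which loses a factor of
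$s$. We avoid the induction by again fixing a competitor first, and showing
that it passes all of its tests. Arguments in which an oracle index passes a
family of tests are familiar from Lepski's method~\cite{Lepski} and from
Koltchinskii's comparison method~\cite{Koltchinskii}.

\subsection{Assumption}

We keep the notation $s,N_i,\gamma_i,\fh_i,\Rh_i$. In place of
Assumption~\ref{a:conc} we use the fast-rate assumption of~\cite{ABD}, which
we need only at the budget $T/s$.

\begin{assumption}\label{a:fast}
Each $\F_i$ contains a risk minimizer $f_i^*$. Write
$X_i(g)=R(g)-R(f_i^*)$ and $\Xh_i(g)=\Rh_i(g)-\Rh_i(f_i^*)$. There are
$\kappa_1,\kappa_2>0$ such that, for all $i$ and $\epsilon>0$, each of
\[
\sup_{g\in\F_i}\big(X_i(g)-2\Xh_i(g)\big)
\qquad\text{and}\qquad
\sup_{g\in\F_i}\big(\Xh_i(g)-2X_i(g)\big)
\]
exceeds $\gamma_i+\kappa_2\epsilon$ with probability at most
$\kappa_1e^{-N_i\epsilon}$.
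\end{assumption}

\subsection{Algorithm and oracle inequality}

Put $\eta_i=\kappa_2(m+\log s)/N_i$ and $q_i=20\gamma_i+10\eta_i$.

\begin{algo}\label{alg:fast}
For $k=0,\ldots,s-1$, let $j_k$ be the largest $j$ with $q_j\le2^kq_1$, and
put $S=\{j_0,\ldots,j_{s-1}\}$. Compute $\fh_a$ for each $a\in S$. Say that
$a\in S$ \emph{passes} if
\begin{equation}\label{eq:test}
\Rh_a(\fh_b)-\Rh_a(\fh_a)\ge\tfrac{17}{2}(\gamma_a-\gamma_b)+\tfrac92\eta_a
\qquad\text{for all $b\in S$ with $b<a$.}
\end{equation}
Output $f=\fh_\ih$, where $\ih$ is the largest class that passes. (The
smallest class in $S$ always passes.)
\end{algo}

The test is that of~\cite[Algorithm~2]{ABD}, with the constants called for by
the analysis there. We have chosen the weights in $q_i$ to match the test, so
our grid need not coincide with theirs.

\begin{theorem}\label{thm:fast}
Under Assumptions~\ref{a:nested}, \ref{a:budget}, \ref{a:first}
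and~\ref{a:fast}, with probability at least $1-2\kappa_1e^{-m}$ the output of
Algorithm~\ref{alg:fast} satisfies
\[
R(f)\le\min_{i\ge1}\bigg\{R_i^*+80\gamma_i
  +40\kappa_2\frac{m+\log s}{N_i}\bigg\}
=\min_{i\ge1}\big\{R_i^*+4q_i\big\}.
\]
\end{theorem}

The bound in~\cite[Theorem~2]{ABD} has $40s$ and $10s$ in place of $80$ and
$40$. Ours is therefore smaller as soon as $s\ge4$, that is, when
$Bn_1(T)>1$.

\subsection{Proof of Theorem~\ref{thm:fast}}

\paragraph{The competitor.}
Let $k$ minimize $\Phi_k=R^*_{j_k}+2^{k+1}q_1$ over $0\le k\le s-1$, and put
$j=j_k$. If $i$ minimizes $R_i^*+4q_i$, then $q_1\le q_i\le2^{s-1}q_1$ as
in~\eqref{eq:range}. So $q_i\le2^lq_1<2q_i$ for some $l\in\{0,\ldots,s-1\}$.
Then $j_l\ge i$, and
\[
R_j^*+q_j\le\Phi_k\le\Phi_l\le R_i^*+4q_i .
\]
It therefore suffices to show that $R(f)\le R_j^*+q_j$. Note also that any
$b\in S$ with $b<j$ equals $j_r$ for some $r<k$, so $\Phi_r\ge\Phi_k$ gives
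\begin{equation}\label{eq:gap}
R_b^*-R_j^*\ge(2^{k+1}-2^{r+1})q_1\ge2^kq_1\ge q_j .
\end{equation}

\paragraph{The good event.}
By Assumption~\ref{a:fast} and a union bound over at most $2s$ events, with
probability at least $1-2\kappa_1e^{-m}$ we have
\begin{equation}\label{eq:iso}
\tfrac12\big(X_a(g)-\gamma_a-\eta_a\big)\le\Xh_a(g)\le2X_a(g)+\gamma_a+\eta_a
\qquad(a\in S,\ g\in\F_a).
\end{equation}
We work on this event. Take $g=\fh_a$, and use $X_a(\fh_a)\ge0$ and
Assumption~\ref{a:budget}(b), to get
\begin{equation}\label{eq:erm}
-\tfrac12(\gamma_a+\eta_a)\le\Xh_a(\fh_a)\le\gamma_a,
\qquad X_a(\fh_a)\le3\gamma_a+\eta_a .
\end{equation}

\paragraph{The comparison.}
The left side of~\eqref{eq:test} equals $\Xh_a(\fh_b)-\Xh_a(\fh_a)$. For
$b\in S$ with $b<j$ we have $\fh_b\in\F_j$, and $X_j(\fh_b)\ge q_j$
by~\eqref{eq:gap}. Hence~\eqref{eq:iso} and~\eqref{eq:erm} give
\[
\Xh_j(\fh_b)-\Xh_j(\fh_j)\ge\tfrac12(q_j-\gamma_j-\eta_j)-\gamma_j
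=\tfrac{17}{2}\gamma_j+\tfrac92\eta_j .
\]
So $j$ passes, and the selected class $a=\ih$ satisfies $a\ge j$. If $a>j$,
then the test of $a$ against $j$, with~\eqref{eq:iso} and~\eqref{eq:erm},
gives
\[
\tfrac{17}{2}(\gamma_a-\gamma_j)+\tfrac92\eta_a
\le\Xh_a(\fh_j)-\Xh_a(\fh_a)
\le2X_a(\fh_j)+\tfrac32(\gamma_a+\eta_a).
\]
Rearranging, and using~\eqref{eq:erm} once more,
\[
2X_a(\fh_a)\le7\gamma_a+3\eta_a\le2X_a(\fh_j)+\tfrac{17}{2}\gamma_j .
\]
Thus $R(f)\le R(\fh_j)+\frac{17}{4}\gamma_j$, which also holds if $a=j$.
Finally, \eqref{eq:erm} for class $j$ yields
$R(f)\le R_j^*+\frac{29}{4}\gamma_j+\eta_j\le R_j^*+q_j$. \qed

\section{Discussion}

Both proofs deal with the hierarchy before any probability enters. The budget
and the grid serve to produce one deterministic competitor among the trained
classes, and concentration is then used only to compare the output with it.
For Theorem~\ref{thm:main} this replaces the four auxiliary results
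of~\cite{ABD}, and for Theorem~\ref{thm:fast} it replaces the induction. The
approach relies on the penalties being deterministic, so it does not answer
the question raised in~\cite{ABD} about data-dependent penalties.

\appendix

\section{Necessity of the two conventions}
\label{app:conventions}

Take two classes $\F_1=\{g_1\}$ and $\F_2=\{g_1,g_2\}$, with losses that do
not depend on the sample, and let $\alg$ minimize exactly. Empirical and true
risks then agree, so Assumption~\ref{a:conc} holds with $\kappa_1=\kappa_2=1$.
Let $m=B=1$, $\gamma_1(n)=1/n$ and $\gamma_2(n)=c+1/n$ with $c>0$. Let
$n_2(t)=n_1(t)-1\ge1$ and $n_1(T)=3$, so that $s=4$. If $R(g_1)\le1$, then
Assumptions~\ref{a:nested}--\ref{a:first} hold, and Theorem~\ref{thm:main}
would give~\eqref{eq:main} with probability at least $1-2/e>0$. Whenever
$\gb_2>8\gb_1$, the grid is $S=\{1\}$ and the output is $g_1$.

Suppose first that negative risks are allowed. Choose $c$ so that
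$\gb_2>8\gb_1$, and take $R(g_1)=0$ and $R(g_2)<-2\gb_2$. The output has risk
$0$, while the right side of~\eqref{eq:main} is negative.

Suppose instead that $n_1(t)$ need not be nondecreasing. Take $R(g_1)=1$,
$R(g_2)=0$ and $c=1/10$, and let $n_1(T/4)\to\infty$. Then $\gb_1\to0$ and
$\gb_2\to1/5$. The output eventually has risk $1$, while the right side
of~\eqref{eq:main} tends to $2/5$.

\end{document}
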